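# PHASE-AWARE FILTERING AT NONSMOOTH FIXED POINTS: A LIMITING GAIN CAP EXPONENTIAL IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be firmly nonexpansive and differentiable at its fixed point, with local factor $\rho<1$. The asymptotic speedup of the filter $S_\alpha=\alpha I+(1-\alpha)T^2$ over the equal-cost baseline $T^2$ is then known to obey a cap that tends to $9/8$ as $\rho\to1$. We determine what replaces this cap at a nonsmooth fixed point, measuring the filter by the root rate it attains from almost every start. For maps on $\mathbb R^d$, $d\ge3$, that are directionally differentiable at the fixed point, the largest speedup in the limit $\rho\to1$ lies between $1.01^{d-3}$ and $2^{32d-1}$. It is therefore finite in each dimension and grows exponentially with $d$. The lower bound comes from an explicit piecewise linear map, on which the filter turns Picard's factor $\rho$ into a factor independent of $\rho$ in dimension $O(\log\frac1{1-\rho})$. Without directional differentiability there is no cap on root rates at all: we give maps on $\mathbb R^3$ where the filter is fast from every start, while Picard iteration is arbitrarily slow from most starts.

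## 1 INTRODUCTION

Phase-aware polynomial filtering (PAPF; Anonymous, 2026) replaces two steps of a fixed-point map $T$ by one step of $S_\alpha=\alpha I+(1-\alpha)T^2$. For firmly nonexpansive (FNE) $T$ this preserves global convergence, but the gain is limited. Proposition 2 of that paper caps the asymptotic speedup by a quantity that is below $3/2$ and tends to $9/8$ as the spectral radius $\rho$ tends to $1$. The proof locates the Jacobian eigenvalues in the FNE disk.

Splitting methods need not have a Jacobian at the solution. When strict complementarity fails in a linear or quadratic program, several affine pieces can meet at the fixed point. It is natural to expect the cap to survive, since every piece has its eigenvalues in the same disk.

It does not survive. A tiny phase cancellation can move the filtered orbit out of a slow cone that Picard iteration never leaves, and the orbit can then pass through a sequence of faster and faster pieces. For directionally differentiable maps we show that $d$ dimensions have room for $\Theta(d)$ such geometrically separated time scales.

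| Regularity of the FNE map at its fixed point | Largest speedup as $\rho\to1$ | Reference |
|---|---|---|
| Differentiable (spectral factors) | $9/8$ | Anonymous (2026) |
| Directionally differentiable, or piecewise linear (almost every start) | $e^{\Theta(d)}$ | Theorems 1 and 2 |
| None, $d=3$ (every start of the filter) | $\infty$ | Theorem 3 |

**Related work.** Exact local rates and optimal relaxations of splitting methods are usually computed after the iteration has become linear, through nondegeneracy or subspace structure (Boley, 2013; Liang et al., 2017; Aragón-Artacho & López-Pastor, 2026). Error bounds give rates without differentiability (Liang et al., 2016; Luke et al., 2018). They guarantee that an iteration is fast, whereas a cap must show that a filter is slow whenever Picard iteration is. Minimax lower bounds (Jang & Ryu, 2026) concern the worst map in a class, whereas we compare two iterations on the same map. The cone spectral radius goes back to Bonsall (1958). Its behavior under perturbation is studied by Lemmens & Nussbaum (2013) for order-preserving maps, which ours are not. We know of no earlier cap on this speedup at nonsmooth fixed points that stays bounded as $\rho\to1$.

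The closest relative of our upper bound is the theorem of Davies & Simon (2006): a $d\times d$ contraction $A$ satisfies $\|(I-A)^{-1}\|\le\cot(\pi/4d)/\operatorname{dist}(1,\operatorname{spec}A)$. Thus a long transient forces a slow mode, up to a factor linear in $d$. We prove a nonlinear statement of this kind with a factor exponential in $d$. The proof uses the $\sqrt N$ estimate of Chernoff (1968) and Miyadera & Oharu (1970), selects times in the manner of Pliss (1972), and ends with a robust form of Rankin's (1955) bound on vectors with nonpositive inner products. Our lower bound passes amplitude to successively faster modes, an idea familiar from cascade constructions such as Tao (2016). All estimates that we need are proved below.

### 1.1 Contributions

1. **A cap without a Jacobian.** For directionally differentiable FNE maps on $\mathbb R^d$ with $\rho\ge\exp(-2^{-32d})$, the speedup is at most $2^{32d-1}$, uniformly in $\alpha$ (Theorem 1).
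2. **Exponential growth is necessary.** One piecewise linear FNE map gives, for every $\alpha$ and almost every start, a speedup whose limit as $\rho\to1$ is at least $(1-\alpha)1.01^{d-3}$ (Theorem 2).
3. **Some regularity is necessary.** Without a directional derivative, the speedup in root rates is unbounded already in $\mathbb R^3$ (Theorem 3).

## 2 PRELIMINARIES

Norms are Euclidean unless indicated, and $t^+=\max\{t,0\}$. A map $T$ is FNE if $\|T\xi-T\eta\|^2\le\langle T\xi-T\eta,\xi-\eta\rangle$ for all $\xi,\eta$, or equivalently if $2T-I$ is nonexpansive. We place the fixed point at $0$ and write

$$p(\lambda)=p_\alpha(\lambda)=\alpha+(1-\alpha)\lambda^2,\qquad S=S_\alpha,\qquad \alpha\in(0,1).$$

**Injectivity.** The map $S$ is nonexpansive and injective. Indeed, if $S\xi=S\eta$, then $T^2\xi-T^2\eta=-b(\xi-\eta)$ with $b=\alpha/(1-\alpha)$. Two uses of the FNE inequality give $b^2\|\xi-\eta\|^2\le-b\langle\xi-\eta,T\xi-T\eta\rangle\le0$.

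**Assumption 1 (Directional differentiability).** The map $T:\mathbb R^d\to\mathbb R^d$ is FNE, $T0=0$, and $G\xi=\lim_{t\downarrow0}T(t\xi)/t$ exists for every $\xi$. Its cone spectral radius satisfies

$$\rho:=\lim_{k\to\infty}\Big(\max_{\|\xi\|=1}\|G^k\xi\|\Big)^{1/k}\in(0,1).$$

The derivative $G$ exists for all piecewise linear and all semialgebraic FNE maps. It is FNE and positively homogeneous. The maps $T(t\,\cdot)/t$ are equi-Lipschitz, so $T\xi=G\xi+o(\|\xi\|)$. Consequently, for each fixed $s$,

$$S^s\xi=F^s\xi+o(\|\xi\|),\qquad F:=\alpha I+(1-\alpha)G^2. \tag{1}$$

**Rates and speedup.** Put

$$\operatorname{rate}(S,\xi)=\limsup_{k\to\infty}\|S^k\xi\|^{1/k},\qquad q(\alpha)=\operatorname*{ess\,sup}_{\xi\in\mathbb R^d}\operatorname{rate}(S_\alpha,\xi).$$

For linear $T$, the numbers $\rho$ and $q(\alpha)$ are the spectral radii of $T$ and $S_\alpha$. As in Anonymous (2026), the *speedup* is $\log q(\alpha)/\log\rho^2$. Define

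$$B_d=\limsup_{\rho\to1}\ \sup_{T,\alpha}\ \frac{\log q(\alpha)}{\log\rho^2},$$

where $T$ ranges over the maps on $\mathbb R^d$ that satisfy Assumption 1 with the given $\rho$. Restricting to linear maps gives $9/8$ for every $d\ge2$.

## 3 THE NONSMOOTH CAP

### 3.1 How large can the gain be?

**Theorem 1 (Exponential cap).** *Let Assumption 1 hold with $\rho\ge\exp(-2^{-32d})$. For every $\alpha\in(0,1)$ there is a nonempty open set of starts $\xi$ with*

$$\operatorname{rate}(S_\alpha,\xi)\ge\rho^{\,2^{32d}}.$$

*In particular, the speedup is at most $2^{32d-1}$.*

*Proof sketch (full proof in Appendix A).* Some filtered orbit loses little norm during its first $c/(1-\rho)$ steps. If it is eventually fast, then for every intermediate time scale it contains a point that decays on exactly that scale. By nonexpansiveness, points belonging to well-separated scales have almost nonpositive inner products. Only $O(d)$ such directions fit in $\mathbb R^d$.

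### 3.2 A piecewise linear map with exponential gain

Let $d=n+2$ with $n\ge1$, and write $\xi=(z,x)\in\mathbb R^2\times\mathbb R^n$. Set

$$\lambda_j=1.01^{j-1}\epsilon,\qquad \Delta_j=\lambda_j/100,\qquad \rho=1-\epsilon,$$

so that $\lambda_{j+1}=\lambda_j+\Delta_j$. We use the conventions

$$x_0=\|z\|_1,\qquad x_j=0\ \ (j>n),\qquad m_j=\max_{i\ge j}x_i^+.$$

Define the *feeds*

$$g_0=\Delta_1\big(x_0/2-x_1^+-40m_2\big)^+,$$

$$g_j=\frac{\Delta_j}{3}\Big(\min\{x_j,\,3x_j-x_{j+1}\}-40x_{j-1}^+-40m_{j+2}\Big)^+\qquad(1\le j<n),$$

and put $g_{-1}=g_n=0$. Let $R$ be the planar rotation by the angle $\Delta_1$, let $\zeta=Rz$, and let $f=\Delta_1(x_1-x_0)^+$. The map $T(z,x)=(z',x')$ is

$$
\begin{aligned}
z_i'&=\operatorname{sgn}(\zeta_i)\max\{|\zeta_i|/2,\ \rho|\zeta_i|-f\} &&(i=1,2),\\
x_j'&=\max\{x_j/2,\ (1-\lambda_j)x_j-\Delta_{j+1}x_{j+1}^+\}+g_{j-1} &&(1\le j\le n).
\end{aligned}
\tag{2}
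$$

It is continuous, piecewise linear and positively homogeneous, so $G=T$. Each coordinate feeds the next, faster one while it dominates its surroundings, and is then damped by that faster coordinate.

**Theorem 2 (Exponential gain).** *Let $d\ge3$, $\epsilon>0$ and $1.01^{d-3}\epsilon\le1/10$. The map (2) satisfies Assumption 1 with $\rho=1-\epsilon$, and the following hold.*

(a) *Picard iteration has root rate exactly $\rho$ from every start with $z\ne0$ and $x_1\le\|z\|$. These starts have standard Gaussian measure $(2+\sqrt2)/4>0.85$.*

(b) *For every $\alpha\in(0,1)$ and almost every $\xi$,*

$$\operatorname{rate}(S_\alpha,\xi)\le p_\alpha\big(1-1.01^{d-3}\epsilon\big).$$

*Proof sketch (full proof in Appendix B).* The rotating block $z$ and the real coordinate $x_1$ have the same modulus $\rho$. Under Picard iteration, $x_1$ never overtakes $\|z\|$. The filter contracts the rotating block strictly faster than the real coordinate, so $x_1$ takes over and the cascade starts. Each feed eventually switches off for good. After that, a slow orbit must balance exactly on a threshold, which happens only for a null set of starts.

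The rotating block has $\cos2\Delta_1>\rho^2$. Applied to that block, the phase criterion of Anonymous (2026, Theorem 2) would therefore predict no gain for any $\alpha$.

**Corollary 1 (Growth of the cap).**

(i) *For $d\ge3$, we have $1.01^{d-3}\le B_d\le2^{32d-1}$.*

(ii) *Fix $\alpha\in(0,1)$ and $q_0\in[p_\alpha(0.91),1)$. As $\rho\to1$, the least dimension admitting a map that satisfies Assumption 1 with $q(\alpha)\le q_0$ is $\Theta(\log\frac1{1-\rho})$.*

*The lower bound in (i) and the existence claim in (ii) are achieved by piecewise linear maps.*

*Proof.* As $\epsilon\to0$, the ratio $\log p_\alpha(1-1.01^{d-3}\epsilon)/\log(1-\epsilon)^2$ tends to $(1-\alpha)1.01^{d-3}$. Since $\alpha$ is arbitrary, Theorems 1 and 2 give (i). For (ii), the largest $d$ allowed in Theorem 2 has $1.01^{d-3}\epsilon>0.09$, so $q(\alpha)\le q_0$. Conversely, if $q(\alpha)\le q_0$, then Theorem 1 forces $2^{32d}\log(1/\rho)\ge\min\{1,\log(1/q_0)\}$. □

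### 3.3 No cap without a directional derivative

**Theorem 3 (Unbounded gain in three dimensions).** *For every $\rho\in[0.9,1)$ there is an FNE map $T$ on $\mathbb R^3$ with $\operatorname{Fix}T=\{0\}$ such that:*

(a) *Picard iteration has root rate at most $\rho$ from every start, and exactly $\rho$ from a set of standard Gaussian measure greater than $0.85$;*

(b) *$\operatorname{rate}(S_\alpha,\xi)\le p_\alpha(2/3)$ for every $\alpha\in(0,1)$ and every $\xi$.*

*Proof sketch (full proof in Appendix C).* Take (2) with $n=1$, and make $x_1$ fast except on a sparse sequence of scales. One sufficiently long slow window moves the filtered orbit into an invariant cone around the $x_1$-axis. Picard iteration stays in the slow cone.

## 4 CONCLUSION

The constant $9/8$ depends on differentiability at the fixed point. With only a directional derivative, the limiting cap is $e^{\Theta(d)}$, and piecewise linear maps attain this order. For general FNE maps no cap exists.

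**Limitations.** The bases $1.01$ and $2^{32}$ are far apart, and we do not determine the sharp base. Theorem 2(b) excludes a null set of starts. Theorem 1 also bounds the speedup for the worst start, but we have no matching example for that quantity. The gains are asymptotic: Lemma 1 shows that they must be preceded by a long plateau from some starts, and the constants hidden in the root rates are not claimed to be uniform in the start. The maps are constructed examples, and we make no claim about how often such behavior occurs in applications.

## A PROOF OF THE UPPER BOUND

Throughout this appendix, $\gamma=\log(1/\rho)$ and $F$ is the map in (1).

**Lemma 1 (Plateau).** *There is a unit vector $\eta$ such that, for all $N\ge0$,*

$$\|F^N\eta\|\ge e^{-2N\gamma}-\sqrt{2\gamma(N+1)}.$$

*Proof.* We first find a unit vector $\eta$ with $\|G^k\eta\|\ge\rho^k$ for all $k$. If there were none, compactness of the sphere would give $K$ and $\rho'\in(0,\rho)$ such that every unit vector is contracted by the factor $\rho'^k$ after some number $k\in[1,K]$ of steps. Concatenating these blocks by homogeneity would bound the cone spectral radius by $\rho'$, a contradiction.

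Firm nonexpansiveness gives $\|\eta-G\eta\|^2\le1-\rho^2\le2\gamma$. Hence $\delta:=\|\eta-G^2\eta\|\le2\sqrt{2\gamma}$. With $\beta=1-\alpha$, we claim that

$$\|F^N\eta-G^{2m}\eta\|\le\delta\sqrt{(m-\beta N)^2+\alpha\beta N}\qquad(m,N\ge0).$$

For $N=0$ or $m=0$ this follows by telescoping. For $m\ge1$,

$$\|F^{N+1}\eta-G^{2m}\eta\|\le\alpha\|F^N\eta-G^{2m}\eta\|+\beta\|F^N\eta-G^{2m-2}\eta\|.$$

Concavity of the square root and the identity $\alpha a^2+\beta(a-1)^2=(a-\beta)^2+\alpha\beta$ complete the induction.

Take $m\le N$ to be an integer nearest to $\beta N$. The distance is then at most $\delta\sqrt{N+1}/2$, while $\|G^{2m}\eta\|\ge e^{-2N\gamma}$. □

**Lemma 2 (Almost obtuse vectors).** *Let $\Gamma$ be the Gram matrix of $m$ unit vectors in $\mathbb R^d$. If the positive entries in each row of $\Gamma$ sum to at most $c$, then $m\le2cd$.*

*Proof.* Write $\Gamma=P-Q$, where $P$ and $Q$ are the entrywise positive and negative parts. Both are symmetric, and $\|P\|\le c$. Since $\Gamma\succeq0$, the largest eigenvalue of $Q$ is at most $c$. By the Perron–Frobenius theorem, that eigenvalue equals $\|Q\|$. Thus $\|\Gamma\|\le2c$, and $m=\operatorname{tr}\Gamma\le d\|\Gamma\|$. □

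**Proof of Theorem 1.** Put $C=2^{32d}=256^{4d}$, so that $C\gamma\le1$. Define

$$L_1=\lceil1/(C\gamma)\rceil,\qquad L_i=256^{i-1}L_1\quad(1\le i\le4d),\qquad N=2L_{4d}.$$

Then $N\le1/(64\gamma)$, and Lemma 1 gives $\|F^N\eta\|\ge e^{-1/32}-1/4>1/e$. By (1), the open set

$$U=\{\xi:\|S^N\xi\|>\|\xi\|/e\}$$

contains $t\eta$ for all small $t>0$. It suffices to show that every $\xi\in U$ close enough to $0$ has $\operatorname{rate}(S,\xi)\ge e^{-1/L_1}$, because $e^{-1/L_1}\ge\rho^C$. Suppose instead that a sequence of points of $U$ tends to $0$ and violates this bound.

*Step 1 (one point for each time scale).* Fix one such point $\xi$ and one $L=L_i$. The function $h(k)=\log(\|\xi\|/\|S^k\xi\|)$ is finite by injectivity. It is nondecreasing, with $h(0)=0$ and $h(N)<1$. Moreover $h(k)-k/L\to\infty$.

Let $\tau$ minimize $h(k)-k/L$ over the integers $k\ge0$. Comparison with $k=N\ge2L$ gives $-\tau/L\le-1$, so $\tau\ge L$. Minimality also gives

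$$h(\tau)-h(\tau-L)\le1,\qquad h(\tau+s)-h(\tau)\ge s/L\quad(s\ge0).$$

Let $\sigma$ maximize $h(k)-2k/L$ over the integers in $[\tau-L,\tau]$. Then

$$2(\sigma-\tau+L)/L\le h(\sigma)-h(\tau-L)\le1,$$

so $\sigma\le\tau-L/2$. It follows that

$$h(\sigma+s)-h(\sigma)\le2s/L\quad(0\le s\le L/2),\qquad h(\sigma+s)-h(\sigma)\ge s/L-1\quad(s\ge0).$$

Along our sequence of starts, the points $S^\sigma\xi$ tend to $0$. Pass to a subsequence on which their directions converge for every $i$. By (1), the limits are unit vectors $y_1,\dots,y_{4d}$ with

$$\|F^sy_i\|\ge e^{-2s/L_i}\quad(0\le s\le L_i/2),\qquad \|F^sy_i\|\le e^{1-s/L_i}\quad(s\ge0). \tag{3}$$

*Step 2 (different scales are almost obtuse).* For $t>0$, homogeneity and nonexpansiveness give $\|F^sy_i-tF^sy_j\|\le\|y_i-ty_j\|$. Expand the squares and optimize over $t$ to obtain

$$\langle y_i,y_j\rangle\le\langle F^sy_i,F^sy_j\rangle+\sqrt{(1-\|F^sy_i\|^2)(1-\|F^sy_j\|^2)}.$$

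For $l=j-i\ge1$, choose $s=(2l+1)L_i\le L_j/2$. Then (3) yields

$$\langle y_i,y_j\rangle\le e^{-2l}+2\sqrt{2l+1}\;16^{-l}.$$

These bounds sum over $l\ge1$ to less than $0.157+0.236<0.4$. Lemma 2 therefore applies with $c=1.8$ and gives $4d\le3.6d$, a contradiction. □

## B PROOF OF THE LOWER BOUND

Here $T$ is the map (2), with $\lambda_n\le1/10$. A prime denotes the value of a quantity at $T\xi$.

### B.1 Firm nonexpansiveness

On the interior of a linear piece, write the Jacobian of $I-T$ as $J=\Lambda+K$, with $\Lambda$ diagonal and defined as follows. If a coordinate uses the first branch of its maximum in (2), its entry is $1/2$. Otherwise its entry is its nominal value, which is $\lambda_j$ for $x_j$ and $\lambda_1$ for $z_1,z_2$.

Put $E=\Lambda^{-1/2}K\Lambda^{-1/2}$. Every entry of $\Lambda$ is at least its nominal value, so we may use the nominal values to bound $\|E\|$. The contributions are:

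| Term in (2) | Bound on its contribution to $\lVert E\rVert$ |
|---|---|
| Rotation, using $\lVert I-R\rVert\le\Delta_1$ | $0.01$ |
| $f$ | $\sqrt6/100<0.025$ |
| The terms $\Delta_{j+1}x_{j+1}^+$ | $\sqrt{1.01}/100<0.011$ |
| $g_0$ | $\sqrt{1/2+1+1600}/100<0.401$ |
| $g_1,\dots,g_{n-1}$ | $(3+1+40\sqrt2+40)/300<0.336$ |

To justify the last line, split these feeds into four matrices, recording their dependence on $x_j$, $x_{j+1}$, $x_{j-1}$ and $m_{j+2}$. The feed $g_j$ occupies row $j+1$, and the normalizing factor in every column it uses is at most $1/\lambda_j$. Within each of the four matrices, different rows use disjoint columns, so the norm is the largest row norm.

Disjointness is clear for the first three matrices. For the fourth, suppose that $g_j,g_i>0$ with $j<i$. The case $i=j+1$ would require both $x_{j+1}<3x_j$ and $x_{j+1}>40x_j>0$, which is impossible. Hence $i\ge j+2$, and $m_{j+2}\ge x_i>m_{i+2}$. The two maxima therefore use different coordinates.

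Thus $\|E\|<0.8$. For $k=\Lambda^{1/2}h$, the bound $\Lambda\preceq I/2$ gives

$$\langle Jh,h\rangle-\|Jh\|^2\ge\langle(I+E)k,k\rangle-\tfrac12\|(I+E)k\|^2=\tfrac12\big(\|k\|^2-\|Ek\|^2\big)\ge0. \tag{4}$$

Every piece of the continuous map $2T-I$ therefore has norm at most $1$, and $T$ is FNE.

### B.2 One-step estimates and Picard iteration

Define the amplitudes $a_0=\|z\|$ and $a_j=x_j^+$ for $j\ge1$. Note that $a_0\le x_0\le\sqrt2a_0$. For $1\le j\le n$, the definitions give

$$
\begin{gathered}
x_j'\ge x_j/2+g_{j-1},\\
(1-\lambda_j)x_j-\Delta_{j+1}m_{j+1}+g_{j-1}\le x_j'\le(1-\lambda_j)a_j+g_{j-1},\\
g_0\le\Delta_1(a_0-a_1)^+,\qquad g_j\le\Delta_ja_j/3,\qquad m_{j+1}'\le(1-\lambda_{j+1})m_{j+1}+g_j.
\end{gathered}
\tag{5}
$$

The last inequality uses $1-\lambda_i+\Delta_{i-1}/3\le1-\lambda_{i-1}$.

Also $z'=DRz$ for a diagonal matrix $D$ with entries in $[1/2,\rho]$, and $a_0'\le\max\{a_0/2,\rho a_0-f\}$. In particular, no $a_j$ and no $m_j$ with $j\ge1$ decreases by more than a factor $2$ in one step.

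Put $\nu_0=2$ and $\nu_j=1$ for $j\ge1$. If $0\le j<n$ and $g_{j-1}=0$, then

$$a_j'\le\max\big\{a_j/2,\ (1-\lambda_{j+1}+\nu_j\Delta_{j+1})a_j-\Delta_{j+1}x_{j+1}\big\}. \tag{6}$$

For $j=0$ this uses $f\ge\Delta_1(x_1-2a_0)$.

**Proof of Theorem 2(a).** By (5), $x_1'\le\rho\max\{a_0,a_1\}$. More generally, the norm $M=\max\{a_0,\|x\|_\infty\}$ satisfies $M'\le\rho M$.

On the cone $\mathcal P=\{x_1\le a_0\}$ we have $f=0$. There $z'=\rho Rz$ and $x_1'\le\rho a_0=a_0'$, so $\mathcal P$ is invariant under $T$. Every orbit in $\mathcal P$ with $z\ne0$ has root rate exactly $\rho$, and the cone spectral radius equals $\rho$.

In the coordinates $(z,x_1)$, the complement of $\mathcal P$ is a circular cone of half-angle $\pi/4$. Its Gaussian measure is $(1-1/\sqrt2)/2$. □

**Phase cancellation.** Fix $\alpha\in(0,1)$ from now on. Put $\mu=\rho e^{i\Delta_1}$, and let $\kappa$ be the maximum of $\|\alpha I+(1-\alpha)D_2RD_1R\|$ over diagonal matrices $D_1,D_2$ with entries in $[1/2,\rho]$. Then

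$$a_0(S\xi)\le\kappa\,a_0(\xi),\qquad p(\rho-\Delta_1)<|p(\mu)|\le\kappa<p(\rho). \tag{7}$$

The first strict inequality follows from $\operatorname{Re}\mu^2\ge\rho^2-2\Delta_1^2>(\rho-\Delta_1)^2$. For the second, equality would force both diagonal matrices to act as multiplication by $\rho$ on the maximizing vector and its intermediate image. This would give $|p(\mu)|=p(\rho)$, which is false because $\mu^2$ is not real.

**Averaging rule.** Suppose that $x_j(\xi)>0$ for some $j\ge1$, and that $\varphi=H/x_j$ with $H$ convex and positively homogeneous. Since $x_j(T^2\xi)\ge x_j(\xi)/4$,

$$\varphi(S\xi)\le(1-\omega)\varphi(\xi)+\omega\varphi(T^2\xi),\qquad \omega=\frac{(1-\alpha)x_j(T^2\xi)}{x_j(S\xi)}\in\Big[\frac{1-\alpha}4,1\Big]. \tag{8}$$

Equality holds when $H$ is linear.

### B.3 Every feed eventually switches off

Fix an orbit $\xi(k)=S^k\xi(0)$. Its *evaluation points* at step $k$ are $\xi(k)$ and $T\xi(k)$. For $0\le j<n$, define the convex cone and the ratio

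$$\mathcal D_j=\{x_{j+1}>0,\ a_j\le2\Delta_{j+1}x_{j+1}\},\qquad \Phi_j=\frac{a_j+m_{j+2}}{x_{j+1}}.$$

The feed $g_j$ vanishes on $\mathcal D_j$.

**Lemma 3 (Absorption).** *Suppose that $g_{j-1}$ vanishes at all evaluation points from some step on. Suppose also that the iterate at that step has $x_{j+1}>0$ and $\Phi_j\le0.6/\nu_j$. Then the orbit enters $\mathcal D_j$ within $1+18/((1-\alpha)\Delta_{j+1})$ steps, and all later evaluation points lie in $\mathcal D_j$.*

*Proof.* Write $u=a_j$, $v=x_{j+1}$, $w=m_{j+2}$, $\Delta=\Delta_{j+1}$, $\Phi=\Phi_j$ and $b=1-\lambda_{j+1}\ge0.9$.

On $\mathcal D_j$, (5) and (6) give $u'\le u/2$ and $v'\ge v/2$. By convexity, an orbit that enters $\mathcal D_j$ stays there, together with its evaluation points.

Now consider a point with $g_{j-1}=0$, $v>0$, $\Phi\le0.6/\nu_j$ and $u\ge\Delta v$. By (5),

$$v/2\le v'\le v,\qquad v'\ge bv-1.01\Delta w,\qquad w'\le(b-\Delta)w+\Delta v/3.$$

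Both branches of (6) are at most $bu-0.4\Delta v$. For the first, use $b\ge0.9$ and $u\ge\Delta v$. For the second, use $\nu_ju\le0.6v$. Since $u+w=\Phi v$,

$$u'+w'-\Phi v'\le-0.4\Delta v+\Delta v/3-(1-1.01\Phi)\Delta w\le-\Delta v/15.$$

Hence $\Phi'\le\Phi-\Delta/15$.

An iterate outside $\mathcal D_j$ has $u>2\Delta v$, and therefore $u'>\Delta v'$. The estimate thus applies at both of its evaluation points. By (8), one filtered step decreases $\Phi$ by at least $(1-\alpha)\Delta/30$. Since $0\le\Phi\le0.6$, the claim follows. □

**Lemma 4 (The rotating stage).** *The feed $g_0$ vanishes at all sufficiently late evaluation points.*

*Proof.* Write $t=a_0$, $u=x_1$, $w=m_2$ and $\Delta=\Delta_1$. Whenever $u\le40t$ we have $g_1=0$, and hence $w'\le(\rho-\Delta)w$.

If $g_0$ is never positive at an evaluation point, there is nothing to prove. Otherwise $t>40w$ at some evaluation point. Since $t'\le t$ and $w'\ge w/2$, the corresponding iterate has $t>20w$.

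*Step 1 (reaching $u>20w$).* Suppose that $u\le20w$ at this iterate and at all later ones. As long as $20w<t$, both evaluation points lie in $\mathcal P$. One filtered step then multiplies $t$ by $|p(\mu)|$, and multiplies $w$ by at most $p(\rho-\Delta)$. By (7), the inequality $20w<t$ persists and $w/t\to0$.

Eventually $g_0\ge\Delta(t/2-60w)\ge\Delta t/4$ at each iterate. By (5),

$$u(S\xi)\ge p(1/2)\,u+(1-\alpha)\Delta t/8.$$

Since $p(1/2)<|p(\mu)|$, this gives $\liminf u/t>0$. That contradicts $u\le20w=o(t)$.

*Step 2 (overtaking the rotation).* Some iterate therefore has $\ell:=u-20w>0$. While $u\le4t$, we have $u'\le5t\le10t'$, so $g_1=0$ at both evaluation points. At each of them,

$$\ell'\ge\rho u-1.01\Delta w-20(\rho-\Delta)w\ge\rho\ell.$$

The function $\ell$ is concave, so $\ell(S\xi)\ge p(\rho)\ell(\xi)$. Meanwhile $t(S\xi)\le\kappa t(\xi)$ with $\kappa<p(\rho)$. The inequalities $\ell\le u\le4t$ therefore cannot persist.

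We reach an iterate with $u>4t$ and $u>20w$. There $\Phi_0<0.3$, and Lemma 3 applies. □

**Lemma 5 (The cascade).** *All feeds vanish at all sufficiently late evaluation points.*

*Proof.* We use induction on $j$, starting from Lemma 4. Let $1\le j<n$, and discard the initial steps so that $g_0,\dots,g_{j-1}$ vanish at all evaluation points. Put

$$u=x_j,\qquad Z=\frac{a_{j-1}+m_{j+2}}u,\qquad r=\frac{x_{j+1}}u,\qquad b=1-\lambda_j,\qquad \Delta=\Delta_j\le10^{-3}.$$

If $g_j$ is never positive at an evaluation point, we are done. Otherwise $u>40(a_{j-1}+m_{j+2})$ at some evaluation point. By the one-step bounds in (5), the corresponding iterate has $u>0$ and $Z\le1/20$.

Consider any evaluation point with $u>0$, $Z\le1/20$ and $r\le1.9$. There $g_{j+1}=0$, and (2), (5) and (6) give

$$u'=(b-1.01\Delta r^+)u\ge(b-1.92\Delta)u,$$

$$a_{j-1}'\le(b-2\Delta)a_{j-1},\qquad m_{j+2}'\le(b-2\Delta)m_{j+2}.$$

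Consequently

$$Z'\le(1-0.08\Delta)Z. \tag{9}$$

Also $g_j\ge\Delta u(1/3-19Z)$, because $40\sqrt2/3<19$. Using (5) and $-r+(r^+)^2\ge-1/4$, we obtain

$$x_{j+1}'-ru'\ge\Delta u\big(-r+(r^+)^2+1/3-21Z\big)\ge\Delta u\,(1/12-21Z).$$

Since $u'\le u$, it follows that

$$r'\ge r+\Delta/24\qquad\text{whenever }Z\le1/504. \tag{10}$$

Finally, if $r\le1.8$, then $x_{j+1}'\le1.8(b-\Delta)u+\Delta u/3\le1.8bu$, and so $r'\le1.9$.

Thus, while the iterates have $r\le1.8$, estimates (9) and (10) apply at both evaluation points. If $r\le1.8$ held forever, then (8) and (9) would give $Z\to0$. After that, (8) and (10) would give $r\to\infty$, a contradiction.

At the first iterate with $r>1.8$ we still have $Z\le1/20$. Hence $\Phi_j\le1.05/1.8<0.6$, and Lemma 3 applies. □

### B.4 Slow orbits form a null set

**Proof of Theorem 2(b).** Put $p_j=p(1-\lambda_j)$, so that $p_1>\dots>p_n>p(1/2)$. Consider steps late enough that all feeds vanish. Each $x_j$ then keeps its sign, and a nonpositive coordinate is multiplied by $p(1/2)$ at every step. Moreover,

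$$p_ja_j(k)-2\Delta_{j+1}a_{j+1}(k)\le a_j(k+1)\le p_ja_j(k). \tag{11}$$

The limits $c_j=\lim_k a_j(k)/p_j^k$ therefore exist. If $j<n$ and $c_j=0$, summing the left inequality of (11) gives

$$a_j(k)\le2\Delta_{j+1}\sum_{l\ge0}p_j^{-l-1}a_{j+1}(k+l)\le\frac{2\Delta_{j+1}}{p_j-p_{j+1}}\,a_{j+1}(k).$$

Suppose first that $c_1=\dots=c_{n-1}=0$. Then $\|x(k)\|=O(p_n^k)$. Since $g_0=0$, we also have $\|z(k)\|\le2a_1(k)+80m_2(k)$. The orbit has root rate at most $p_n$, as required.

Otherwise, let $j<n$ be the least index with $c_j>0$. Then $m_{j+1}(k)=o(x_j(k))$. Since $g_j=0$, we have

$$x_{j-1}(k)\ge x_j(k)/41\qquad\text{for all large }k.$$

For $j=1$ this contradicts (7), because $x_0(k)=O(\kappa^k)$ and $\kappa<p_1$. Hence $j\ge2$.

At both evaluation points we now have $x_{j-1}\ge x_j/82$. Since $0.4/82>\Delta_j$, the coordinate $x_{j-1}$ uses the second branch of (2). Therefore

$$x_{j-1}(k+1)=p_{j-1}x_{j-1}(k)-\psi(k),\qquad \psi=(1-\alpha)\Delta_j\big((1-\lambda_{j-1})x_j+x_j'\big).$$

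With the feeds removed, the coordinates $(x_j,\dots,x_n)$ evolve autonomously. Thus $\psi(k+l)$ is a fixed continuous function of $(x_j(k),\dots,x_n(k))$ for each $l$. The condition $c_{j-1}=0$ forces

$$x_{j-1}(k)=\sum_{l\ge0}p_{j-1}^{-l-1}\psi(k+l).$$

This places $\xi(k)$ on the graph of a Borel function of the other coordinates. That graph is a null set $\mathcal N_j$ that does not depend on the orbit.

Every start with root rate greater than $p_n$ consequently lies in $\bigcup_{j,k}S^{-k}(\mathcal N_j)$. The map $S$ is piecewise linear and injective, so each of its finitely many full-dimensional pieces is invertible. Preimages of null sets are therefore null. Since $\lambda_n=1.01^{d-3}\epsilon$, the proof is complete. □

## C PROOF OF THEOREM 3

Let $\epsilon=1-\rho$ and $\Delta=\epsilon/100$, and let $T_0$ be the map (2) with $n=1$. Put

$$W=\bigcup_{i\ge1}[2^i,2^i+i],\qquad \lambda(s)=\min\Big\{\frac13,\ \epsilon+\frac\epsilon2\operatorname{dist}(s,W)\Big\}.$$

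Define $T$ by keeping $z'$ and $g_0$ as in $T_0$, and setting

$$x_1'=\phi(x_1)+g_0,\qquad \phi(x)=\begin{cases}x/2,&x\le0,\\ \big(1-\lambda(-\log x)\big)x,&x>0.\end{cases}$$

Then $T=T_0$ wherever $x_1>0$ and $-\log x_1\in W$.

**Firm nonexpansiveness.** The function $\phi$ is Lipschitz. Since $\lambda$ is $(\epsilon/2)$-Lipschitz, $1-d\phi/dx\in[\epsilon/2,1/2]$ almost everywhere. Use this value as the last entry of $\Lambda$ in Appendix B.1.

Only the rotation, $f$ and $g_0$ contribute to $K$, and now $m_2=0$. With nominal values their contributions sum to less than $0.05$. Halving one diagonal entry at most doubles this bound. Thus (4) holds almost everywhere, and the Lipschitz map $T$ is FNE.

**Proof of (a).** We have $x/2\le\phi(x)\le\rho x^+$ for all $x$. The proof of Theorem 2(a) therefore applies unchanged. In particular $M'\le\rho M$ for $M=\max\{a_0,|x_1|\}$, so $0$ is the only fixed point and $M(S\xi)\le p(\rho)M(\xi)$.

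**Proof of (b).** Suppose first that $x_1(k)\le0$ for all $k$. Then $g_0\ge\Delta a_0/2$ at every iterate. The inequality $x_1'\ge x_1/2+g_0$ gives

$$|x_1(k+1)|+(1-\alpha)\Delta a_0(k)/4\le p(1/2)\,|x_1(k)|.$$

The root rate is then at most $p(1/2)$.

Otherwise $x_1$ is positive from some step on. At such points,

$$x_1'\ge x_1/2+\Delta(a_0/2-x_1)\ge\Delta a_0/2.$$

All later iterates therefore satisfy $x_1\ge cM$, where $c=(1-\alpha)\Delta/4$.

For the map $T_0$, there is a number $k_0=k_0(\alpha,\epsilon)$ such that the filtered orbit of any point with $x_1\ge cM>0$ enters $\mathcal D_0$ within $k_0$ steps. Indeed, Step 2 of Lemma 4 applies with $w=0$. It multiplies $x_1/a_0$ by at least $p(\rho)/\kappa>1$ at each step until this ratio exceeds $4$. Lemma 3 bounds the remaining time.

Return to $T$, take $i$ large, and consider the first iterate with $M\le e^{-2^i}$. The preceding iterate has $x_1>ce^{-2^i}$. At all evaluation points of the next $k_0$ steps,

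$$4^{-k_0-1}c\,e^{-2^i}\le x_1\le e^{-2^i}.$$

For large $i$, this implies $-\log x_1\in[2^i,2^i+i]$. The orbit thus follows the filter of $T_0$ during these steps and enters $\mathcal D_0$.

The cone $\mathcal D_0$ is invariant for $T$ too, since $a_0'\le a_0/2$ and $x_1'\ge x_1/2$ there. On it, $g_0=0$ and $a_0\le2\Delta x_1$.

From then on, each increment of $s_k=-\log x_1(k)$ lies between $-\log p(\rho)>0$ and $-\log p(2/3)$. It equals the latter unless $\operatorname{dist}(s_k,W)\le1+1/\epsilon$. Among the first $k$ steps, only $O(\log^2k)$ satisfy this condition. Hence $s_k/k\to-\log p(2/3)$, and the orbit has root rate $p(2/3)$. □
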